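# The Exact Computational Price of Error Control in Non-marginal Bayesian Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-marginal Bayesian multiple testing procedure counts a rejection as a true positive only if every decision in its group is correct. It is defined by a maximization over $2^m$ decision configurations. We ask how much of its error control survives when the decision must be computed from posterior draws in polynomial time. The answer is a factor $3/2$ in the modified posterior false discovery rate. If some configuration makes $k$ rejections at level $\alpha$, then a rule computed by minimum cuts has level $3\alpha/2$ and at least $(1-3\alpha/2)k$ expected true positives. This holds for arbitrary dependence and arbitrary overlapping groups. For every $\alpha\le1/3$, achieving a smaller factor, even with a single rejection, would approximate minimum vertex cover within a ratio below $2$, which is NP-hard under the Unique Games Conjecture. When acceptances are scored as well as rejections, we obtain the factor $4-2\sqrt2$ and show that it is optimal under the same conjecture.

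**MSC 2020 subject classifications:** Primary 62F15, 62J15; secondary 62C10, 68Q17, 68W25.

**Keywords:** Approximation algorithm, Bayesian multiple testing, Dependence, False discovery rate, Minimum cut, Vertex cover.

## 1 Introduction

Simultaneous tests of thousands of dependent hypotheses are now routine, and since Benjamini and Hochberg (1995) their errors have mostly been measured by the false discovery rate ($FDR$). Müller et al. (2004) derived Bayes rules under additive losses, Sarkar et al. (2008) studied posterior versions of the error rates, and Sun and Cai (2009) treated hidden Markov dependence. For such criteria the decision is obtained by sorting marginal posterior probabilities. Computing these probabilities can be difficult, as Ghosh and Chakrabarti (2026) discuss, but the decision step is easy.

Chandra and Bhattacharya (2019) proposed a criterion that couples the decisions themselves, and optimized it by simulated annealing. Chandra and Bhattacharya (2016) proved consistency of the resulting procedure, derived the convergence rates of its errors, and applied it to 7389 genetic markers. Chandra and Bhattacharya (2020) extended the theory to a growing number of hypotheses. This theory concerns the exact maximizer. We know of no guarantee that the maximizer, or a configuration of comparable quality, can be found.

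In this article we determine the best guarantee available in polynomial time. Two difficulties interact. Overlapping groups may favour incompatible decisions. Moreover, only rejected hypotheses are scored, and dropping a rejection changes the score of every group that contains it. What helps is that the scores of all the groups come from one joint distribution, from which we have draws.

### 1.1 The non-marginal procedure and its error measure

Consider $m$ hypotheses. Let $r_i=1$ if the $i$-th alternative is true and $d_i=1$ if the $i$-th null is rejected; both are $0$ otherwise. We identify a configuration $d\in\{0,1\}^m$ with its set of rejections, of size $|d|$. Each hypothesis has a group $G_i\subseteq\{1,\ldots,m\}$ containing $i$. With $P$ denoting the posterior distribution of $r$, put

$$
v_i=P(r_i=1),\qquad w_i(d)=P(r_{G_i}=d_{G_i}),\qquad T(d)=\sum_{i\in d}w_i(d).
$$

Thus $T(d)$ is the posterior expected number of true positives. For a penalizing constant $\beta$, the non-marginal procedure maximizes

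$$
f_\beta(d)=T(d)-\beta|d|.
$$

The modified posterior false discovery rate of a non-empty configuration is

$$
mFDR(d)=1-\frac{T(d)}{|d|}.
$$

As in Chandra and Bhattacharya (2016), a rule may be randomized. Its $mFDR$ is then the average of this quantity over the randomization.

### 1.2 The computational problem

An *instance* consists of the groups and $N$ posterior draws $r^1,\ldots,r^N\in\{0,1\}^m$. Except in Section 3.3, $P$ is the empirical distribution of the draws. Polynomial time means polynomial in $m$ and $N$. We place no restriction on the sizes or overlaps of the groups.

Thresholding the $v_i$ gives no bounded factor. Take $v=(1,\tfrac12,1-\epsilon)$ with $\epsilon$ small, and groups $\{1,2\}$, $\{2\}$, $\{3\}$. Rejecting only the third null has $mFDR$ equal to $\epsilon$. Every non-empty threshold configuration has $mFDR$ at least $1/4$.

### 1.3 Related computational ideas

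Greig et al. (1989) computed posterior modes by minimum cuts when the interactions are attractive. Lember and Koloydenko (2014) discuss losses on blocks of consecutive states, which dynamic programming minimizes. Neither structure is assumed here. Siems (2020) shows that a different problem based on posterior draws, that of finding smallest simultaneous credible regions, is NP-complete.

The closest general guarantee is the factor $2$ lost by reporting a posterior draw, an argument that goes back to Cover and Hart (1967). Ailon et al. (2008) improved on a randomly chosen input in rank aggregation and consensus clustering by combining it with a rounded linear program. Hochbaum (1983) used a given colouring to round the half-integral variables of the vertex cover program. Our rounding is in the spirit of these works, and uses a shared random threshold as in Kleinberg and Tardos (2002). The cut construction is that of Rhys (1970) and Picard (1976).

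Section 2 constructs a short list of candidate configurations, and Section 3 establishes its error control. Section 4 shows that the factor $3/2$ is optimal. Section 5 treats the loss that also scores acceptances, and Section 6 concludes. All proofs are in the supplementary material.

## 2 Construction of the candidate configurations

### 2.1 Blending a posterior draw with a fractional decision

For $x\in[0,1]^m$, $r\in\{0,1\}^m$ and $\tau\in[0,\tfrac12]$, define the configuration $a=a(x,r,\tau)$ by

$$
a_j=\begin{cases}1&\text{if }x_j>\frac12+\tau,\\ 0&\text{if }x_j<\frac12-\tau,\\ r_j&\text{otherwise.}\end{cases}\tag{2.1}
$$

It follows $x$ where $x$ is decisive and follows the draw elsewhere. All coordinates share the same draw and the same threshold, so the following bound does not depend on the size of the group.

**Lemma 1.** *Let $r\sim P$, and let $\tau$ be independent of $r$ and uniform on $[0,\frac12]$. Fix a set $G$, a pattern $\pi\in\{0,1\}^G$ and $\mu\in[0,1]$ such that $|x_j-\pi_j|\le1-\mu$ for all $j\in G$. If $w=P(r_G=\pi)$, then*

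$$
\Pr(a_G=\pi)\ge\psi(\mu,w):=\begin{cases}2\mu w&\text{if }\mu\le\frac12,\\ 1-2(1-\mu)(1-w)&\text{if }\mu\ge\frac12.\end{cases}
$$

For the non-marginal procedure we take $x=v$. The configurations $a(v,r^s,\tau)$, for $1\le s\le N$ and $0\le\tau\le\frac12$, are called *anchors*. There are at most $N(m+1)$ of them. At $\tau=0$ the anchor is, up to ties, the median probability model of Barbieri and Berger (2004). At $\tau=\frac12$ it is the draw itself.

### 2.2 Pruning an anchor by minimum cuts

An anchor may contain many poor rejections. For $S\subseteq a$, define

$$
T_a(S)=\sum_{i\in a}w_i(a)\,I(G_i\cap a\subseteq S),
$$

where $I(\cdot)$ denotes the indicator. This gives credit only to those groups that are unchanged when $a$ is pruned to $S$. Let $\phi_a$ be the least concave majorant, on $[0,|a|]$, of the points $(|S|,T_a(S))$.

**Lemma 2.** *For all $S\subseteq a$ we have $T_a(S)\le T(S)$. The vertices of the graph of $\phi_a$, and a set attaining each of them, can be computed with at most $2m$ minimum cuts.*

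**Definition 3.** The *candidate list* $\mathcal L$ contains, for each anchor $a$, one such set for each vertex of $\phi_a$. This includes the endpoints $\emptyset$ and $a$.

The list does not depend on $\beta$ or on the desired level, so it is computed only once. The cuts for one anchor can also be combined into a single parametric maximum flow (Gallo et al., 1989).

## 3 Error control in polynomial time

### 3.1 The basic inequality and the penalized criterion

**Theorem 4.** *Let $a=a(v,r,\tau)$, with $r$ and $\tau$ as in Lemma 1. For every configuration $d$,*

$$
E\,T_a(d\cap a)\ \ge\ |d|-\tfrac32\{|d|-T(d)\}.\tag{3.1}
$$

*Consequently, if $\frac13\le\beta<1$ and $b$ is defined by $1-b=\frac32(1-\beta)$, then*

$$
\max_{S\in\mathcal L}f_b(S)\ \ge\ \tfrac32\max_{d\in\{0,1\}^m}f_\beta(d).\tag{3.2}
$$

Inequality (3.2) is also a computable upper bound on the optimal value of $f_\beta$. It can therefore be used to assess the output of simulated annealing.

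### 3.2 Control of $mFDR$ at a prescribed level

For $0<\alpha'<1$, consider the distributions on the non-empty members of $\mathcal L$ whose $mFDR$ is at most $\alpha'$. The *level-$\alpha'$ rule* is one that maximizes the expected value of $T$. If there is no such distribution, the rule rejects nothing. The rule is found by a linear program with two constraints, so it can be chosen to randomize between at most two configurations.

**Theorem 5.** *Suppose that some configuration with $k\ge1$ rejections has $mFDR$ at most $\alpha$, where $0<\alpha<\frac23$. Put $\alpha'=\frac32\alpha$.*

*(i) The level-$\alpha'$ rule always makes a rejection, has $mFDR$ at most $\alpha'$, and has at least $(1-\alpha')k$ expected true positives.*

*(ii) For each $\rho\in[0,1)$, some non-empty $S\in\mathcal L$ satisfies*

$$
mFDR(S)\le\frac{\alpha'}{1-\rho},\qquad T(S)\ge\rho(1-\alpha')k.
$$

For example, the rule at level $0.075$ keeps at least $92.5\%$ of the expected true positives of the best configuration at level $0.05$. Part (ii) is the guarantee without randomization. At $\rho=0$ it gives a non-empty configuration of level $3\alpha/2$.

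**Remark 6.** It is not necessary to examine every anchor. The variable $|d|-T_a(d\cap a)$ is non-negative, so Markov's inequality applies to it. One random anchor therefore gives the conclusions of Theorem 5 for $\alpha'=\frac32(1+\epsilon)\alpha<1$ with probability at least $\epsilon/(1+\epsilon)$. The number of anchors needed for a given confidence depends on neither $m$ nor $N$.

### 3.3 Monte Carlo error and consistency

A group has $2^{|G_i|}$ patterns, but the number of draws required does not depend on the group sizes.

**Corollary 7.** *Let the draws be independent samples from the exact posterior, with $N\ge2\epsilon^{-2}\log(2m/\eta)$. Suppose that some configuration with $k\ge1$ rejections has exact $mFDR$ at most $\alpha$, and let $\alpha'=\frac32(\alpha+\epsilon)<1$. With probability at least $1-\eta$ over the draws, the level-$\alpha'$ rule has exact $mFDR$ at most $\alpha'+\epsilon$ and makes at least $(1-\alpha')k$ rejections on average.*

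In the asymptotic setting of Chandra and Bhattacharya (2016), the posterior concentrates exponentially fast in the sample size $n$ on one configuration $d^t$. Restricting the search to $\mathcal L$ then loses nothing.

**Corollary 8.** *Suppose that the exact posterior probability of $\{r\ne d^t\}$ tends to zero exponentially fast, almost surely. Let the number of draws from that posterior be polynomial in $n$. For any constants $b_n\in[0,1)$, almost surely the maximizer of $f_{b_n}$ over $\mathcal L$ is $d^t$ for all large $n$.*

The posterior error measures of this maximizer thus have the convergence rates established for the exact procedure.

## 4 Optimality of the factor $3/2$

We state the lower bound for a task with no requirement on power. Fix rational numbers $\alpha>0$ and $c\ge1$.

**Definition 9.** An *$(\alpha,c)$-procedure* is a polynomial-time algorithm with the following property. Whenever some non-empty configuration has $mFDR$ at most $\alpha$, it returns a non-empty configuration with $mFDR$ at most $c\alpha$.

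By Theorem 5, an $(\alpha,\frac32)$-procedure exists for every $\alpha<\frac23$. Returning an explicit mixture of non-empty configurations would not make the task easier, since some member of the mixture is at least as good as the average.

**Theorem 10.**

*(i) If an $(\alpha,c)$-procedure exists for some $\alpha\le\frac13$ and $c<\frac32$, then minimum vertex cover can be approximated in polynomial time within a constant ratio smaller than $2$.*

*(ii) If an $(\alpha,c)$-procedure exists for some $\alpha\le\frac15$ and $c<13/(10+\sqrt2)=1.1389\ldots$, then $\mathrm P=\mathrm{NP}$.*

Khot and Regev (2008) showed that the approximation in (i) is NP-hard under the Unique Games Conjecture. Under that conjecture and $\mathrm P\ne\mathrm{NP}$, the optimal factor is therefore exactly $3/2$ at every level $\alpha\le1/3$. A recent preprint (OpenAI, 2026) states the same hardness of vertex cover without the conjecture. Granting that result, which we have not checked, only $\mathrm P\ne\mathrm{NP}$ is needed. Part (ii) uses neither the conjecture nor the preprint.

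The constant has a simple origin. Suppose that each of two groups has one pattern of probability $1/2$, that all their other patterns are negligible, and that the two likely patterns contradict each other. Scoring either group alone costs $1/2$ in expected error. Scoring both costs $3/2$ rather than $1$. In the proof, avoiding such pairs amounts to finding an independent set in a graph.

**Remark 11.** Part (ii) shows that exact maximization of $f_\beta$ is NP-hard for every rational $\beta\in[\frac45,1)$. Indeed, take $\alpha=(1-\beta)/1.1$. If a non-empty configuration has $mFDR$ at most $\alpha$, then the maximum of $f_\beta$ is positive. The maximizer is then non-empty and has $mFDR$ below $1.1\alpha$.

## 5 The optimal factor when acceptances are also scored

Suppose now that every hypothesis, rejected or not, incurs unit loss unless all decisions in its group are correct. The posterior risk is

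$$
R(d)=\sum_{i=1}^m\{1-w_i(d)\}.
$$

For singleton groups this is the expected number of wrong decisions.

Two familiar decisions are within a factor $2$ of the minimum. A draw reproduces a pattern of probability $w$ with probability $w$, and $1-w^2\le2(1-w)$. The median probability model reproduces every pattern with $w>\frac12$. Blending does considerably better if $x$ is chosen by a linear program.

Let $\Pi_i$ be the set of restrictions of the draws to $G_i$, and write $q_{i\pi}=P(r_{G_i}=\pi)$. Over $x\in[0,1]^m$ and $\mu_{i\pi}\ge0$, minimize

$$
\sum_{i=1}^m\Big(1-\sum_{\pi\in\Pi_i}\mu_{i\pi}q_{i\pi}\Big)\tag{5.1}
$$

subject to

$$
\sum_{\pi\in\Pi_i}\mu_{i\pi}\le1,\qquad |x_j-\pi_j|\le1-\mu_{i\pi}\quad(1\le i\le m,\ \pi\in\Pi_i,\ j\in G_i).
$$

This is a linear program of polynomial size.

**Theorem 12.** *Let $x$ be part of an optimal solution of (5.1). Let $\tilde d$ minimize $R$ among the at most $N(m+1)$ configurations $a(x,r^s,\tau)$. Then*

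$$
R(\tilde d)\le(4-2\sqrt2)\min_dR(d).
$$

**Theorem 13.** *Under the Unique Games Conjecture, for every $c<4-2\sqrt2$ it is NP-hard to find a configuration whose risk is at most $c\min_dR(d)$.*

Since $4-2\sqrt2\approx1.172$, reconciling overlapping groups costs about $17\%$ when all groups are scored. The cost rises to $50\%$ when the procedure must also select the groups on which it is judged.

## 6 Summary and conclusion

The non-marginal decision is hard to compute exactly, but the price of computing it approximately is bounded uniformly over posteriors and group structures. Blended posterior draws, pruned by minimum cuts, lose a factor $3/2$ in $mFDR$. The same blending, guided by a linear program, loses a factor $4-2\sqrt2$ when all groups are scored. Both factors are optimal under the stated complexity assumptions.

The lower bounds are worst-case statements, and we have not studied numerical performance on typical posteriors. We also do not know whether the trade-off between level and power in Theorem 5(ii) is optimal among non-randomized rules when $\rho>0$.

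# Supplementary Material

## S-1 Results used from the literature

For a graph $H$ with vertex set $V$, let $\mathrm{vc}(H)$ be the size of a minimum vertex cover. For $U\subseteq V$, let $\mathcal N(U)$ be the set of vertices adjacent to some vertex of $U$.

**(S1)** (Nemhauser and Trotter, 1975.) In polynomial time one can find disjoint sets $V_1,V'\subseteq V$ such that the subgraph $H'$ induced by $V'$ has the following properties. The union of $V_1$ with any vertex cover of $H'$ covers $H$; $\mathrm{vc}(H)=|V_1|+\mathrm{vc}(H')$; and $\mathrm{vc}(H')\ge|V'|/2$.

**(S2)** (Khot et al., 2023; a consequence of the 2-to-2 games theorem completed there.) For every $\epsilon>0$, it is NP-hard to distinguish graphs with an independent set of size at least $(1-1/\sqrt2-\epsilon)|V|$ from graphs with no independent set of size at least $\epsilon|V|$.

**(S3)** (Bansal and Khot, 2009.) Assume the Unique Games Conjecture, and let $\epsilon,\delta>0$. Given a graph with two disjoint independent sets, each of size at least $(\frac12-\epsilon)|V|$, it is NP-hard to find an independent set of size at least $\delta|V|$.

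**(S4)** (Massart, 1990.) The empirical distribution function $F_N$ of $N$ independent observations from any distribution function $F$ satisfies $\Pr(\sup|F_N-F|>t)\le2e^{-2Nt^2}$.

## S-2 Proofs of results in Section 2

**Proof of Lemma 1.** Put $y_j=1-|x_j-\pi_j|$, so that $y_j\ge\mu$ for $j\in G$. By (2.1), $a_j=\pi_j$ if $y_j>\frac12+\tau$. The same holds if $y_j\ge\frac12-\tau$ and $r_j=\pi_j$.

Let $\mu\le\frac12$. Then $a_G=\pi$ whenever $\tau\ge\frac12-\mu$ and $r_G=\pi$. These events are independent, with probabilities $2\mu$ and $w$.

Let $\mu\ge\frac12$. Then $a_G\ne\pi$ requires both $\tau\ge\mu-\frac12$ and $r_G\ne\pi$. These events are independent, with probabilities $2(1-\mu)$ and $1-w$. ∎

**Proof of Lemma 2.** Suppose that $i\in a$ and $G_i\cap a\subseteq S\subseteq a$. Then $i\in S$, and $S$ agrees with $a$ on $G_i$, so $w_i(S)=w_i(a)$. This proves $T_a(S)\le T(S)$.

Fix $b\ge0$. Form a network with a source, a sink, and two nodes $i'$ and $i''$ for each $i\in a$. Its arcs are:

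- from the source to $i'$, with capacity $w_i(a)$;
- from $i'$ to $j''$, with infinite capacity, for each $j\in G_i\cap a$;
- from $j''$ to the sink, with capacity $b$.

Among the cuts for which $S=\{j:j''\text{ is on the source side}\}$, the smallest capacity is

$$
\sum_{i\in a}w_i(a)-T_a(S)+b|S|.
$$

One minimum cut therefore maximizes $T_a(S)-b|S|$.

Since $T_a$ is increasing in $S$, the concave function $\phi_a$ is largest at $|a|$. It is therefore non-decreasing. Start from the points given by $\emptyset$ and $a$. For two consecutive known points of the graph, take $b\ge0$ to be the slope of their chord. The minimum cut either shows that the chord is part of the graph, or produces a new point of the graph strictly between the two. The abscissae are integers in $[0,m]$, so each outcome occurs at most $m$ times. ∎

## S-3 Proofs of results in Section 3

**Proof of Theorem 4.** Fix $i\in d$ and write $w=w_i(d)$. For $j\in G_i$,

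$$
|v_j-d_j|=P(r_j\ne d_j)\le1-w.
$$

Lemma 1 gives $\Pr(a_{G_i}=d_{G_i})\ge\psi(w,w)$. On that event $i\in a$, $G_i\cap a\subseteq d\cap a$ and $w_i(a)=w$. Hence $i$ contributes at least $w\psi(w,w)$ to $E\,T_a(d\cap a)$. Direct expansion gives

$$
w\psi(w,w)-\Big\{1-\frac32(1-w)\Big\}=
\begin{cases}\frac12(1+w)(2w-1)^2&\text{if }w\le\frac12,\\[2pt] \frac12(1-w)(2w-1)^2&\text{if }w\ge\frac12.\end{cases}
$$

The right-hand side is non-negative, and summing over $i\in d$ proves (3.1).

In particular, some anchor $a$ satisfies (3.1) without the expectation. Since $b\ge0$,

$$
T_a(d\cap a)-b|d\cap a|\ \ge\ \tfrac32T(d)-\big(\tfrac12+b\big)|d|=\tfrac32f_\beta(d).
$$

The maximum of $T_a(S)-b|S|$ is attained at a vertex of $\phi_a$, and hence by some $S\in\mathcal L$. Since $T(S)\ge T_a(S)$, inequality (3.2) follows. ∎

**Proof of Theorem 5.** Let $d$ be the given configuration. By (3.1), some anchor $a$ has

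$$
T_a(d\cap a)\ge(1-\alpha')k>0.
$$

Suppose first that $|a|\le k$. Then $a$ is non-empty and $T(a)\ge(1-\alpha')k\ge(1-\alpha')|a|$. The single configuration $a$ proves both parts.

Now let $|a|>k$, and write $\phi=\phi_a$. By monotonicity, $\phi(k)\ge(1-\alpha')k$. Let $k_1<k\le k_2$ be the abscissae of consecutive vertices, attained by $S_1,S_2\in\mathcal L$. On $[k_1,k_2]$ write $\phi(z)=A+Bz$. Concavity and $\phi(0)=0$ give $A\ge0$.

If $k_1=0$, then $A=0$. Hence $\phi(k_2)/k_2=\phi(k)/k$ and $\phi(k_2)\ge\phi(k)$, so $S_2$ proves both parts. Assume from now on that $k_1>0$.

(i) Choose $t\in[0,1]$ with $k=tk_1+(1-t)k_2$. Report $S_1$ with probability $t$ and $S_2$ otherwise. The expected value of $T$ is at least $\phi(k)$. Since $\phi(z)/z=A/z+B$ is convex on $[k_1,k_2]$,

$$
t\,\frac{T(S_1)}{k_1}+(1-t)\,\frac{T(S_2)}{k_2}\ \ge\ \frac{\phi(k)}k\ \ge\ 1-\alpha'.
$$

This mixture is thus feasible, and the level-$\alpha'$ rule does at least as well.

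(ii) We have $\phi(k_1)/k_1\ge\phi(k)/k\ge1-\alpha'$. So $S_1$ suffices if $k_1\ge\rho k$. If $k_1<\rho k$, then $\phi(k_1)\le k_1$ gives

$$
\frac{\phi(k_2)}{k_2}\ \ge\ B=\frac{\phi(k)-\phi(k_1)}{k-k_1}\ \ge\ 1-\frac{\alpha'k}{k-k_1}\ \ge\ 1-\frac{\alpha'}{1-\rho}.
$$

Since also $\phi(k_2)\ge\phi(k)$, the set $S_2$ suffices. ∎

**Proof of Corollary 7.** Order the patterns on $G_i$ arbitrarily. The probability of a pattern is then a difference of two values of a distribution function. Apply (S4) with $t=\epsilon/2$ and take a union bound over $i$. With probability at least $1-\eta$, the exact and empirical values of $w_i(d)$ differ by at most $\epsilon$ for all $i$ and $d$. The same is then true of the $mFDR$ of every rule. Apply Theorem 5 at level $\alpha+\epsilon$, and use $|S|\ge T(S)$. ∎

**Proof of Corollary 8.** Condition on the data sequence. By a union bound and the Borel–Cantelli lemma, all draws equal $d^t$ for all large $n$. The only anchor is then $d^t$, so $\mathcal L$ consists of $d^t$ and some of its subsets. For a proper subset $S$,

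$$
f_{b_n}(S)\le(1-b_n)|S|<(1-b_n)|d^t|=f_{b_n}(d^t).\qquad∎
$$

## S-4 Additional results to Section 4 and proofs

**Lemma S-1.** *Let $p\in\{\frac14,\frac12\}$ and $\bar p=1-p$, and let $\lambda\ge1$ be rational. Suppose that an $(\alpha,c)$-procedure exists, and that*

$$
c\alpha<p,\qquad c<\frac{1-p\bar p}{\bar p^2+\lambda p^2}.\tag{S-1}
$$

*Then there are a constant $C$ and a polynomial-time algorithm with the following property. Given a graph with $V\neq\emptyset$ that has an independent set of size at least $|V|/(1+\lambda)$, it finds a non-empty independent set $J$ with $|\mathcal N(J)|\le C|J|$.*

**Proof.** Put $\kappa=\bar p^2+\lambda p^2$, so that $\kappa\ge\frac12>\alpha$. By (S-1), we can choose an integer $h\ge1/(p\bar p)$ and a positive multiple $L$ of $4$ such that

$$
\sigma:=1-p\bar p-c\kappa-\frac1h-\frac{2c}L>0.
$$

Let $K$ be the least integer with $\alpha(K+L)\ge\kappa L+1$. Then $K>0$ and

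$$
\kappa L+1\le\alpha(K+L)\le\kappa L+2.\tag{S-2}
$$

None of these constants depends on the graph.

*The instance.* Let $\xi$ be Bernoulli with mean $p$, and let $\zeta$ be independent of $\xi$ and uniform on $\{1,\ldots,h\}$. The table defines the hypotheses, with $r$ a function of $(\xi,\zeta)$. The law of $r$ is the empirical distribution of $4h$ draws. The last four rows are repeated for each vertex $u$.

| Hypothesis $i$ | Number | $r_i$ | Group $G_i$ |
|---|---|---|---|
| $y_{e,l}$, for $e\in\{0,1\}$, $1\le l\le h$ | $2h$ | $I(\xi=e,\ \zeta=l)$ | $\{i\}$ |
| $s_u$ | $1$ | $\xi$ | $\{i\}$ |
| $i\in A_u$ | $\bar pL$ | $1$ | $\{i,s_u,y_{0,1},\ldots,y_{0,h}\}$ |
| $i\in B_u$ | $pL$ | $1$ | $\{i,s_u,y_{1,1},\ldots,y_{1,h}\}$ |
| $i\in D_u$ | $K$ | $1$ | $\{i\}\cup A_u\cup\bigcup_{u'\in\mathcal N(\{u\})}B_{u'}$ |

For $i\in d$, the following facts can be read off the table.

- If $i\in A_u$, then $w_i(d)\le p$, with equality when $s_u$ is rejected and no $y_{e,l}$ is. If $s_u$ is not rejected, then $w_i(d)\le1/h$.
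- If $i\in B_u$, then $w_i(d)\le\bar p$, with equality when neither $s_u$ nor any $y_{e,l}$ is rejected. If $s_u$ is rejected, then $w_i(d)\le1/h$.
- If $i\in D_u$, then $w_i(d)=1$ when $G_i\subseteq d$, and $w_i(d)=0$ otherwise.
- For the remaining hypotheses, $w_i(d)\le\bar p$.

*A configuration of level $\alpha$.* Let $J_0$ be an independent set with $|V\setminus J_0|\le\lambda|J_0|$. Let $d$ consist of $s_u$, $A_u$ and $D_u$ for $u\in J_0$, together with $B_u$ for $u\notin J_0$. By independence, every rejected member of a set $D_u$ has $w_i(d)=1$. Using $p>\alpha$, $\lambda\ge1$ and (S-2),

$$
\begin{aligned}
\sum_{i\in d}\{1-w_i(d)-\alpha\}
&\le|J_0|\{1+\bar pL(\bar p-\alpha)-\alpha K\}+|V\setminus J_0|\,pL(p-\alpha)\\
&\le|J_0|\{\kappa L+1-\alpha(K+L)\}\le0.
\end{aligned}
$$

Thus $mFDR(d)\le\alpha$.

*Extraction of an independent set.* Put $\ell=c\alpha$. The procedure must return a non-empty configuration, which we now call $d$, such that

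$$
\sum_{i\in d}\{1-w_i(d)-\ell\}\le0.\tag{S-3}
$$

Let $U$ be the set of vertices $u$ such that $d$ contains $A_u$ and also contains $B_{u'}$ for every neighbour $u'$ of $u$. Put $Q=\mathcal N(U)$ and $J=U\setminus Q$. The set $J$ is independent, and $\mathcal N(J)\subseteq Q$.

Every term of (S-3) with $i\notin\bigcup_{u\in U}D_u$ is at least $p-\ell>0$. In particular, $U\ne\emptyset$.

For $u\in U\cap Q$, both $A_u$ and $B_u$ are rejected. Whatever the decision on $s_u$, all members of one of these two sets have $w_i(d)\le1/h$. Compared with the bounds $w_i\le p$ on $A_u$ and $w_i\le\bar p$ on $B_u$, this adds at least $L(p\bar p-1/h)\ge0$ to the sum. Hence

$$
0\ \ge\ -\ell K|U|+L\bar p(\bar p-\ell)|U|+Lp(p-\ell)|Q|+L\Big(p\bar p-\frac1h\Big)|U\cap Q|.\tag{S-4}
$$

Dropping the second and fourth terms gives

$$
|Q|\le\frac{\ell K}{Lp(p-\ell)}\,|U|.
$$

Next substitute $|Q|\ge|U\cap Q|=|U|-|J|$ in (S-4). The last two coefficients in (S-4) sum to at most $L$, and $\bar p^2+p^2+p\bar p=1-p\bar p$. Together with (S-2), this gives

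$$
L|J|\ \ge\ \Big\{L\Big(1-p\bar p-\frac1h\Big)-\ell(K+L)\Big\}|U|\ \ge\ \sigma L|U|.
$$

So $J$ is non-empty, and the lemma holds with $C=\ell K/\{\sigma Lp(p-\ell)\}$. ∎

**Proof of Theorem 10.** In case (i), take $p=\frac12$ and $\lambda_0=1$. In case (ii), take $p=\frac14$ and $\lambda_0=1+\sqrt2$. In both cases $c\alpha<p$. At $\lambda=\lambda_0$, the fraction in (S-1) equals $\frac32$ and $13/(10+\sqrt2)$ respectively. By continuity, (S-1) holds for some rational $\lambda>\lambda_0$. Fix a rational $\gamma$ with

$$
\gamma':=\frac1{1+\lambda}<\gamma<\frac1{1+\lambda_0}.
$$

Suppose that a graph has an independent set of size at least $\gamma|V|$. Apply Lemma S-1, record $J$, delete $J\cup\mathcal N(J)$, and repeat. While fewer than $(\gamma-\gamma')|V|$ vertices have been deleted, the remaining graph has an independent set of size at least $\gamma'|V|$, so the lemma still applies. The union of the recorded sets is independent, and its size is at least $\delta|V|$, where

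$$
\delta=\frac{\gamma-\gamma'}{C+1}>0.
$$

On an arbitrary graph we run the same algorithm with its polynomial time limit and check the output. If the check fails, we return the empty set.

In case (ii), $\gamma<1/(2+\sqrt2)=1-1/\sqrt2$. For small $\epsilon$ the algorithm therefore solves the problem in (S2), and $\mathrm P=\mathrm{NP}$.

In case (i), $\gamma<\frac12$. Given any graph $H$, apply (S1), run the algorithm on $H'$, and take the complement in $V'$ of its output. This is a vertex cover of $H'$.

- If $H'$ has an independent set of size at least $\gamma|V'|$, the cover has size at most $(1-\delta)|V'|\le2(1-\delta)\,\mathrm{vc}(H')$.
- Otherwise its size is at most $|V'|\le\mathrm{vc}(H')/(1-\gamma)$.

Adding $V_1$ gives a cover of $H$ within the ratio $\max\{2(1-\delta),\,1/(1-\gamma)\}<2$. ∎

## S-5 Proofs of results in Section 5

Write $c_*=4-2\sqrt2$ and $w_*=1-1/\sqrt2$. Both proofs use the identity

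$$
c_*(1-w)-(1-2w^2)=2(w-w_*)^2.\tag{S-5}
$$

**Proof of Theorem 12.** Any configuration $d$ gives a feasible point of (5.1), namely $x=d$ and $\mu_{i\pi}=I(\pi=d_{G_i})$, with value $R(d)$. The optimal value of (5.1) is therefore at most $\min_dR(d)$.

We claim that

$$
\psi(\mu,w)\ge\mu\min(2w,1).
$$

For $\mu\le\frac12$ this is immediate. For $\mu\in[\frac12,1]$ both sides are affine in $\mu$, and the inequality holds at the two endpoints.

By (S-5) and $c_*\ge1$, we also have $1-w\min(2w,1)\le c_*(1-w)$ on $[0,1]$.

Let $(x,\mu)$ be optimal and let $a=a(x,r,\tau)$ be random as in Lemma 1. Then

$$
\begin{aligned}
E\{1-w_i(a)\}
&\le1-\sum_\pi\mu_{i\pi}\,q_{i\pi}\min(2q_{i\pi},1)\\
&\le\Big(1-\sum_\pi\mu_{i\pi}\Big)+c_*\sum_\pi\mu_{i\pi}(1-q_{i\pi})\\
&\le c_*\Big(1-\sum_\pi\mu_{i\pi}q_{i\pi}\Big).
\end{aligned}
$$

Summing over $i$ gives $R(\tilde d)\le E\,R(a)\le c_*\min_dR(d)$. ∎

**Proof of Theorem 13.** Fix $1\le c<c_*$. By (S-5), $c(1-w_*)<1-2w_*^2$. We can therefore choose a large even integer $M$, an integer $1\le q\le M/2$ with $w=q/M$ close to $w_*$, and constants $\epsilon,\sigma>0$, such that

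$$
c(1-w+3\epsilon)\le1-2w^2-2\sigma w-\frac1M.\tag{S-6}
$$

Let $H$ have disjoint independent sets $V_+$ and $V_-$, each of size at least $(\frac12-\epsilon)|V|$. We show that a $c$-approximation yields an independent set of size at least $\sigma|V|/M^2$. The theorem then follows from (S3).

*The instance.* For $t\in\mathbb Z_M$, define the arc $J_t=\{t,\ldots,t+q-1\}$ and its antipode $\bar J_t=J_t+M/2$. These two arcs are disjoint. Let $\Gamma$ be the graph on $V\times\mathbb Z_M$ in which $(u,t)$ and $(u',t')$ are adjacent when $uu'$ is an edge of $H$ and $J_t\cap J_{t'}=\emptyset$. Write $|\Gamma|=M|V|$.

Let $\xi$ be uniform on $\mathbb Z_M$. Introduce the following auxiliary hypotheses, each with a singleton group:

- for each $k\in\mathbb Z_M$, a hypothesis $y_k$ with indicator $I(\xi=k)$;
- for each vertex $g=(u,t)$, a hypothesis $s_g$ with indicator $I(\xi\in J_t)$;
- for each edge of $\Gamma$, with its endpoints ordered arbitrarily as $g=(u,t)$ and $g'=(u',t')$, a hypothesis $s_{gg'}$ with indicator $I(\xi\in J_t\cup\bar J_{t'})$.

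For $g=(u,t)$, let $F_g$ consist of $s_g$, the hypotheses of the edges at $g$, and those $y_k$ with $k\notin J_t\cup\bar J_t$. Add $L$ further hypotheses $i$ for each $g$, with $r_i=1$ and $G_i=\{i\}\cup F_g$. Take $L$ of polynomial size and so large that there are at most $\epsilon L|\Gamma|$ auxiliary hypotheses. The law of $r$ is the empirical distribution of $M$ draws.

For an edge as above, $J_t\cup\bar J_{t'}$ is disjoint from $\bar J_t\cup J_{t'}$. Hence $r_{F_g}$ is constant on $\{\xi\in J_t\}$ and also constant on $\{\xi\in\bar J_t\}$. Call these values the $+$ and $-$ patterns of $g$. They differ at $s_g$, and each has probability $w$. Every other pattern has probability at most $1/M$, because the $y_k$ identify $\xi$ outside the two arcs.

On the hypothesis $s_{gg'}$ of an edge, the patterns of $g$ and $g'$ agree exactly when their signs are opposite.

*A configuration of small risk.* Give each vertex $(u,t)$ with $u\in V_\pm$ the sign $\pm$. Adjacent signed vertices have opposite signs, and all the $\pm$ patterns vanish on the $y_k$. One configuration can therefore realize all the prescribed patterns and reject all non-auxiliary hypotheses. It follows that

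$$
\min_dR(d)\le L|\Gamma|(1-w+3\epsilon).
$$

*Extraction of an independent set.* Let $d$ be a $c$-approximation. Let $W_\pm$ be the set of vertices $g$ for which $d_{F_g}$ is the $\pm$ pattern. Both sets are independent in $\Gamma$, and

$$
R(d)\ge L\Big\{|\Gamma|\Big(1-\frac1M\Big)-w\big(|W_+|+|W_-|\big)\Big\}.
$$

By (S-6), one of the two sets, say $W$, has size at least $(w+\sigma)|\Gamma|=(q+\sigma M)|V|$. Hence at least $\sigma|V|$ vertices $u$ have more than $q$ indices $t$ with $(u,t)\in W$.

Among any $q+1$ of the arcs $J_t$, two are disjoint; this is the circle lemma of Katona (1972). To see it, fix an arc $J_t$ in a pairwise intersecting family. Every other member ends at $t+k-1$ or starts at $t+k$, for some $1\le k<q$. The two arcs corresponding to the same $k$ are disjoint because $2q\le M$. So the family has at most $q$ members.

By the pigeonhole principle, there are $t,t'$ with $J_t\cap J_{t'}=\emptyset$ such that the set

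$$
\{u\in V:(u,t)\in W\text{ and }(u,t')\in W\}
$$

has at least $\sigma|V|/M^2$ elements. If two of its elements $u,u'$ were adjacent in $H$, then $(u,t)$ and $(u',t')$ would be adjacent vertices of $W$. The set is therefore independent in $H$, and it is found by trying all pairs $t,t'$. ∎
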